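# The Price of Not Knowing the Distributions in a Social Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Carr, Raboin, Parker, and Nau plays the Cultaptation social learning game near-optimally, but it must be given the game's time-varying distributions. We determine how much of its performance can be kept without them. We use their model with an unlimited supply of moves, and with observation distributions that depend only on the round.

As the probability of death tends to zero, no randomized strategy can guarantee more than $1/8+o(1)$ of the optimal expected per-round utility. In the game without observation, the bound is $1/4+o(1)$. Both constants are tight when moves change slowly: a strategy with no parameters attains them as the probabilities of change and death tend to zero. The same strategy earns at least $1/40$ of the optimum for all probabilities of change and death.

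**Keywords**: Social Learning, Cultaptation, Competitive Analysis, Lower Bounds, Distribution-Free Strategies

## Introduction

An agent that can invent a behavior, copy one, or use one it already knows must divide its time among these activities. The Cultaptation game (Boyd et al. 2008; Rendell et al. 2010) is a simple model of this choice. Learning takes time and pays nothing immediately, and what has been learned may become obsolete without warning.

Carr et al. (2009) give a lookahead algorithm whose expected per-round utility in this game is within any $\epsilon>0$ of optimal. Its inputs include the payoff distributions and the probability of change on every round. As they point out, this is information that players do not have. They close by asking whether some strategy is versatile enough to be used without it.

This paper answers that question in the worst case, assuming unlimited moves and observation distributions that depend only on the round. First, we prove that every strategy for a sufficiently long-lived agent loses almost seven eighths of the optimal utility in some environment. Second, we show that a strategy that alternates between learning and exploiting earns a constant fraction of the optimum in every environment. Third, we show that this fraction approaches $1/8$ when agents are long-lived and moves change slowly, even if the distributions vary arbitrarily. Without observation, the corresponding constant is $1/4$.

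## Definitions

We follow the single-agent model of Carr et al. (2009), in which the other players are represented by an observation distribution. Rounds are numbered $1,2,\ldots$ from the agent's birth. An *environment* $G$ consists of:

- a finite set $V$ of nonnegative values;
- distributions $\pi(\cdot|t)$ and $\pi_{Obs}(\cdot|t)$ on $V$, for $t\ge1$;
- probabilities of change $c(t)$, for $t\ge2$.

We call $G$ *$\gamma$-slow* if $c(t)\le\gamma$ for all $t$. This places no restriction on the distributions.

Each move starts with an independent value from $\pi(\cdot|1)$. At the start of round $t\ge2$, each move independently, with probability $c(t)$, gets a new value from $\pi(\cdot|t)$. The agent does not see these changes. It then takes one action:

- $Inv$ reveals a new move and its current value.
- $Obs$ reveals a new move whose current value is drawn independently from $\pi_{Obs}(\cdot|t)$. This move subsequently changes like any other.
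- An exploit of a known move reveals its current value and pays that value.

In each case we say that the agent *touches* the move. The *learning actions* $Inv$ and $Obs$ pay nothing. We write $K$ for the number of learning actions, so $K=2$ in the full game and $K=1$ in the game without $Obs$.

**Example 1.** *An informal calculation suggests the constant $1/(4K)$. Suppose that for $L$ rounds, one learning action finds a valuable move with probability $p\ll1/L$, and that afterwards all moves become worthless. An informed agent is paid on about $pL^2/2$ rounds. An agent that learns at a fixed rate $x$, divided evenly among the learning actions, is paid about $x(1-x)/K\le1/(4K)$ times as often.*

*However, an agent that learns until it succeeds, and then only exploits, achieves about $1/K$. A lower bound must rule out such reactions to success.*

Carr et al. allow $\pi_{Obs}$ to depend on the agent's entire history. The next example shows why we exclude this.

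**Example 2.** *Let $c(t)=0$ and let all values be $0$, with one exception: $Obs$ on round $k+1$ returns value $1$ if the first $k$ actions spell a secret word in $\{Inv,Obs\}^k$. Any strategy spells some such word with probability at most $2^{-k}$. If that word is the secret, the strategy earns at most $2^{-k}$ of the optimum.*

## Formal Model

**Expected Per-Round Utility.** A strategy $S$ chooses each action from the agent's history and private random bits. Let $U_t$ be its payoff on round $t$ if the agent lives that long, and let $d\in(0,1)$ be the probability of death on each round. Put

$$\mu_T=\frac{(1-d)^{T-1}}{T},\qquad w_t=\sum_{T\ge t}\mu_T .$$

The objective of Carr et al. is

$$EPU_G(S)=\sum_{T\ge1}\mu_T\sum_{t\le T}E[U_t]=\sum_{t\ge1}w_tE[U_t].\tag{1}$$

**Lemma 1.** *For $t\le t'$,*

$$w_t\ge w_{t'}\ge(1-d)^{t'-t}\,\frac{t}{t'}\,w_t \qquad\text{and}\qquad \mu_t\le\frac{w_t}{\ln(1/d)}.$$

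*Proof.* The weights decrease, and $\mu_{t'+i}/\mu_{t+i}\ge(1-d)^{t'-t}t/t'$ for every $i\ge0$. Also,

$$\frac{w_t}{\mu_t}=\sum_{i\ge0}(1-d)^i\frac{t}{t+i}\ge\sum_{i\ge0}\frac{(1-d)^i}{1+i}=\frac{\ln(1/d)}{1-d}.\qquad\square$$

**Problem Specification.** Let $OPT(G)=\sup_S EPU_G(S)$. This is the utility of an agent that knows the distributions but not the outcomes of the draws. We study the best guarantee available without that knowledge:

$$\rho_K(\gamma,d)=\sup_S\ \inf_G\ \frac{EPU_G(S)}{OPT(G)},$$

where $G$ ranges over the $\gamma$-slow environments with $OPT(G)>0$. The strategy may depend on $\gamma$ and $d$.

**Finitely Many Moves.** A game with $mvs$ moves can be coupled with ours until an observation names a known move or the moves run out. This happens by round $t$ with probability at most $t^2/mvs$. Thus, in a fixed environment, each strategy's $EPU$ changes by at most $\max(V)\sum_tw_tt^2/mvs$, which vanishes as $mvs\to\infty$. All results below are stated for unlimited moves.

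## Bounding the Guarantee of Any Strategy

We place opportunities like the one in Example 1 inside one another, each much shorter and much more valuable than the last. To beat $1/(4K)$ on an opportunity, the agent must respond to it by raising the fraction of rounds on which it is paid. That fraction is at most $1$, so it cannot be raised appreciably at every level.

### Nested Environments

Fix $\gamma\in(0,1]$ and an integer $R\ge4$. For $0\le j\le R^2$, let

$$L_j=\lceil R^2/\gamma\rceil\,R^{2(R^2-j)},\qquad p_j=\frac1{RL_j},\qquad v_j=R^{4j}.$$

Set $b_0=L_0$. For each $j\ge1$, make two independent uniform choices: an offset $b_j-b_{j-1}$ from $\{1,\ldots,L_{j-1}-L_j\}$, and an action $a_j$ from the $K$ learning actions. The *windows* $W_j=\{b_j,\ldots,b_j+L_j-1\}$ are then nested.

In environment $G_j$, all moves start with value $0$. Through the last round of $W_j$, begin with $c(t)=0$ and observations of value $0$, and make the following modifications for $i=1,\ldots,j$ in order:

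- If $a_i=Inv$, set $c(b_i)=p_i$ and $\pi(v_i|b_i)=1$.
- If $a_i=Obs$, then from round $b_i$ onward an observation returns $v_i$ with probability $p_i$, and otherwise follows the previously defined distribution.

After $W_j$, set $c(t)=\gamma$, and let all newly drawn and observed values be $0$. Each $G_j$ is $\gamma$-slow and depends only on $(b_i,a_i)_{i\le j}$.

**Lemma 2.** *For any strategy in $G_j$ and any $1\le i\le j$, the expected number of moves ever seen with value $v_i$ is at most $2/R$.*

*Proof.* If $a_i=Obs$, a move first shows $v_i$ when it is observed. If $a_i=Inv$, it first shows $v_i$ at its first touch on or after round $b_i$. In either case this has conditional probability at most $p_i$ on each round from $b_i$ to the end of $W_j$, and at most $p_i(1-\gamma)^k$ on the $k$th round afterwards. The total is at most $p_i(L_i+1/\gamma)\le2/R$. □

Within a window, an agent would like to learn first and exploit afterwards. The next lemma shows that it cannot arrange this in advance.

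**Lemma 3.** *Fix $W_{j-1}$ and a binary sequence $(z_t)_{t\in W_{j-1}}$. Over the choice of $b_j$:*

*(a) The expected fraction of ones in $W_j$ is at least their fraction in $W_{j-1}$ minus $1/(R^2-1)$.*

*(b) The expected number of pairs $t<u$ in $W_j$ with $(z_t,z_u)=(0,1)$ is at most $L_j^2(1/8+1/R^2)$.*

*Proof.* Write $L=L_j$. There are $m=(R^2-1)L$ choices of $b_j$, so each round belongs to $W_j$ with probability at most $L/m$. Hence the expected fraction of zeros in $W_j$ is at most $R^2/(R^2-1)$ times their fraction in $W_{j-1}$. This proves (a).

For (b), let $C_{01}$ and $C_{10}$ count the pairs $t<u$ in $W_j$ with the indicated patterns. Their sum is the number of zeros times the number of ones, so it is at most $L^2/4$. Their difference is

$$C_{01}-C_{10}=\sum_{0\le i<k<L}(z_{b_j+k}-z_{b_j+i}).$$

When a term of this sum is averaged over $b_j$, it telescopes to at most $(k-i)/m$. Therefore $E[C_{01}-C_{10}]\le L^3/(6m)\le L^2/R^2$. Adding the two bounds proves (b). □

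### The Cost of Reacting to Success

Fix a strategy $S$. Let $Z_t^j$ indicate that $S$ receives a positive payoff on round $t$ of $G_j$. Let $N_j$ count the rounds of $W_j$ on which it receives $v_j$ in $G_j$. Define

$$P_j=E\Big[\frac1{L_j}\sum_{t\in W_j}Z_t^j\Big]\in[0,1],$$

where the expectation includes the choice of environment.

**Lemma 4.** *For $1\le j\le R^2$,*

$$\frac{E[N_j]}{L_j}\le P_j-P_{j-1}+\frac1{8KR}+\frac4{R^2}.$$

*Proof.* Run $S$ in $G_{j-1}$, and only then choose $b_j$ and $a_j$. Call a round of $W_j$ a *probe* if it touches a move not touched earlier in $W_j$. A probe has type $Obs$ if its action is $Obs$, and type $Inv$ otherwise. In particular, an exploit can be a probe of type $Inv$. Mark each probe of type $a_j$ independently with probability $p_j$, and let $\tau$ be the first marked round, or $\infty$ if there is none.

Through the end of $W_j$, we can couple this run with a run in $G_j$ so that the two agree before $\tau$, and the latter first sees $v_j$ on round $\tau$. If $a_j=Obs$, this is immediate from the construction. If $a_j=Inv$, the environments differ only in that each existing move independently changes to $v_j$ at the start of round $b_j$, with probability $p_j$. Whether a move changed is revealed at its first touch in $W_j$, which is a probe of type $Inv$.

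Under this coupling,

$$N_j\le\sum_{u\in W_j,\,u\ge\tau}Z_u^j=\sum_{u\in W_j}\big(Z_u^j-Z_u^{j-1}\big)+\sum_{u\in W_j,\,u\ge\tau}Z_u^{j-1}.\tag{2}$$

By Lemma 3(a), applied conditionally on the run in $G_{j-1}$, the first sum on the right has expectation at most

$$L_j\Big(P_j-P_{j-1}+\frac1{R^2-1}\Big).$$

Given that run and $b_j$, each probe is marked with probability $p_j/K$. By a union bound, the expectation of the second sum is at most $p_j/K$ times the expected number of pairs $t\le u$ in $W_j$ such that $t$ is a probe and $Z_u^{j-1}=1$.

Lemma 3(b) bounds the number of these pairs with $Z_t^{j-1}=0$. The probes with $Z_t^{j-1}=1$ touch distinct moves of positive value, so by Lemma 2 there are at most $2R$ of them in expectation. They contribute at most $2RL_j\le2L_j^2/R$ pairs. The second sum in (2) therefore has expectation at most

$$\frac{L_j}{KR}\Big(\frac18+\frac1{R^2}+\frac2R\Big).$$

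For $R\ge4$ we have $\frac1{R^2-1}+\frac1{R^3}+\frac2{R^2}\le\frac4{R^2}$, and the lemma follows. □

Summing over the levels gives our main result.

**Theorem 1.** *Let $K\in\{1,2\}$ and $\gamma\in(0,1]$, let $R\ge4$ be an integer, and suppose $d\le\gamma R^{-2R^2-3}$. For every randomized strategy $S$, there is a $\gamma$-slow environment $G$ with at most $R^2+1$ values and $OPT(G)>0$ such that*

$$EPU_G(S)\le\Big(\frac1{4K}+\frac{31}{R}\Big)OPT(G).$$

*Proof.* The $R^2$ differences $P_j-P_{j-1}$ sum to at most $1$, so one of them is at most $1/R^2$. By Lemma 4, we can fix this $j$ and a realization $G$ of $G_j$ in which

$$E[N_j]\le L_j\Big(\frac1{8KR}+\frac5{R^2}\Big).$$

We next bound the other payoffs of $S$. Through the end of $W_j$, value $v_i$ can be received only during $W_i$. The lower levels thus pay at most

$$\sum_{1\le i<j}v_iL_i\le\frac{v_jL_j}{R^2-1}$$

in that period. After $W_j$, each move seen with a positive value pays on at most $1/\gamma$ rounds in expectation. By Lemma 2, the expected total paid after $W_j$ is at most

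$$\frac{2}{R\gamma}\sum_{1\le i\le j}v_i\le\frac{v_j}{\gamma}\le\frac{v_jL_j}{R^2}.$$

Nothing is paid before round $b_1$. With $\omega=w_{b_1}$, it follows that

$$EPU_G(S)\le\frac{\omega v_jL_j}{2R}\Big(\frac1{4K}+\frac{15}R\Big).\tag{3}$$

An informed agent can play $a_j$ from round $b_j$ until it sees $v_j$, and then exploit that move. For $0\le k<L_j$, it receives $v_j$ on round $b_j+k$ with probability

$$1-(1-p_j)^k\ge kp_j\Big(1-\frac1{2R}\Big).$$

Summing over $k$ gives at least $\frac{L_j}{2R}(1-1/R)$ such rounds in expectation.

Our assumption on $d$ implies $dL_0\le1$. Since $L_1=L_0/R^2$ and $b_1\ge L_0$, Lemma 1 gives $w_t\ge(1-2/R^2)\,\omega$ throughout $W_1$. Hence

$$OPT(G)\ge\frac{\omega v_jL_j}{2R}\Big(1-\frac2R\Big).\tag{4}$$

Divide (3) by (4), using $(1-2/R)^{-1}\le1+4/R\le2$. □

## Analysis of Informed Play

To show that Theorem 1 is tight, we need an upper bound on $OPT$ in an arbitrary environment. Since $E[U_t]=\int_0^\infty\Pr(U_t>\theta)\,d\theta$, it suffices to compare strategies one threshold at a time.

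Fix an environment and $\theta\ge0$. Call a value *good* if it exceeds $\theta$, and *bad* otherwise. Figure 1 defines the quantities we will use.

| | |
|---|---|
| $g_t$ | Probability that $Inv$ on round $t$ returns a good value. |
| $o_t$ | The same probability for $Obs$, or $0$ if $K=1$. |
| $\lambda_t$ | $\max(g_t,o_t)$. |
| $\alpha_t$ | $(g_t+o_t)/K$, the success probability of a random learning action. |
| $f_t,\ q_t$ | $c(t)\,\pi(\text{good}\mid t)$ and $c(t)\,\pi(\text{bad}\mid t)$. |
| $D(s,t)$ | $\prod_{u=s+1}^t(1-q_u)$, the probability that a move good on round $s$ stays good through $t$. |
| $\beta_t$ | $1-\prod_{s<t}\big(1-\lambda_sD(s,t)\big)$. |
| $\beta_t^+$ | $1-\prod_{s\le t}\big(1-\lambda_sD(s,t)\big)$. |

Figure 1: Notation for a fixed threshold.

The definitions give $\alpha_t\le\lambda_t\le K\alpha_t$ and $1-\alpha_t\ge(1-g_t)/K$. For $t\ge2$ they also give

$$g_t=g_{t-1}(1-q_t)+(1-g_{t-1})f_t,\qquad |g_t-g_{t-1}|\le c(t).\tag{5}$$

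For $z,x_i\in[0,1]$ we have

$$1-\prod_i(1-zx_i)\ge z\Big(1-\prod_i(1-x_i)\Big).\tag{6}$$

To see this, take independent events of probabilities $x_i$ and retain each with probability $z$. If some event occurs, then with probability at least $z$ a retained event occurs. In particular,

$$\beta_{t+1}\ge(1-c(t+1))\,\beta_t^+\ge(1-c(t+1))\,\beta_t.\tag{7}$$

**Lemma 5.** *Condition on a move's values through round $s<t$. If it is bad on round $s$, it is good on round $t$ with probability at most $g_t$. If it is good on round $s$, this probability is at least $g_t$.*

*Proof.* Consider the event that the move changes during rounds $s+1,\ldots,t$ and that its last such change gives a good value. This event is independent of the past and has the same probability for every move. It would make an undiscovered move good on round $t$, so its probability is at most $g_t$. A bad move can become good only on this event. The second claim follows by exchanging good and bad. □

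**Lemma 6.** *For any strategy, $y_t=\Pr(U_t>\theta)$ satisfies $y_t\le\min(\beta_t^+,\ \beta_t+g_t)$.*

*Proof.* Call a move *held* after round $t$ if it was seen to be good on some round $s\le t$ and has been good on every round from $s$ to $t$. Let $J_t$ count these moves. A *find* occurs on round $t$ if the move touched is good and was not held after round $t-1$.

Condition on the strategy's random bits, its history through round $t-1$, and the sets of held moves through round $t-1$. Each held move independently stays good with probability $1-q_t$. A find concerns a different move, so it is independent of these events. Its probability is $o_t$ for $Obs$ and $g_t$ for $Inv$. For an exploit it is at most $g_t$ by Lemma 5, because the latest information about a known move that is not held is that it was bad.

Thus, for $z\in[0,1]$,

$$E\big[(1-z)^{J_t}\big]\ge(1-z\lambda_t)\,E\big[(1-z(1-q_t))^{J_{t-1}}\big].$$

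Since $J_0=0$, induction gives

$$E\big[(1-z)^{J_t}\big]\ge\prod_{s\le t}\big(1-z\lambda_sD(s,t)\big).$$

Taking $z=1$ shows that $y_t\le\Pr(J_t\ge1)\le\beta_t^+$. Taking $z=1-q_t$ at time $t-1$ shows that some previously held move stays good on round $t$ with probability at most $\beta_t$. A good payoff requires either this event or a find by an exploit, so $y_t\le\beta_t+g_t$. □

## Finding a Strategy that Meets the Bound

### Algorithm

Algorithm 1 uses nothing about the environment or about $d$. It only compares values, so a priority queue implements round $t$ with $O(\log t)$ comparisons.

**Algorithm 1** The alternating strategy $\mathsf{Alt}$.

```
Choose a parity, even or odd, by a fair coin
for t = 1, 2, ... do
  if t ≥ 2 and t has the chosen parity then
    Exploit a move whose recorded value is highest
    Replace its record with the value received
  else
    Take a uniformly random learning action
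    Record the move and its value, unless t = 1 and the parity is odd
  end if
end for
```

### Accounting for Obsolete Records

The difficulty in analyzing $\mathsf{Alt}$ is that obsolete high records can keep it from exploiting a move that is still good. Each wasted exploit removes one such record, and this yields an exact identity.

For $t\ge2$, consider the run whose parity is that of $t$. Let $Q_t$ be its number of good records after round $t$, and let $s_t$ be its probability of a good payoff on that round. Set $Q_0=Q_1=0$ and $s_1=0$. Overall, $\mathsf{Alt}$ receives a good payoff on round $t$ with probability $s_t/2$. Put

$$n_t=\Pr(Q_t\ge1),\qquad r_t=n_t(1-\alpha_{t+1}).$$

Among the moves that this run learned on rounds $s=t-1,t-3,\ldots$, let $H_t$ count those that were good when learned and have stayed good through round $t$. Then $H_t\le Q_t$, and $H_t$ is a sum of independent indicators with means $\alpha_sD(s,t)$. Let $m_t=E[H_t]$, with $m_0=m_1=0$.

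**Lemma 7.** *(a) For $T\ge1$,*

$$\sum_{t\le T}s_t=E[Q_T]+E[Q_{T-1}]+\sum_{t=0}^{T-2}r_t.$$

*(b) For $t\ge1$, $\beta_t\le K(n_{t-1}+n_t)$.*

*(c) For $t\ge2$, $g_t\le Kn_t$ and $g_t^2\le Ks_t$.*

*Proof.* (a) Let $A$ indicate that the move learned on round $t+1$ is good, and let $\sigma$ indicate a good payoff on round $t+2$. If $Q_t\ge1$, then $Q_{t+2}=Q_t+A-(1-\sigma)$. If $Q_t=0$, then $Q_{t+2}=\sigma$. In both cases,

$$\sigma=Q_{t+2}-Q_t+\mathbf 1[Q_t\ge1]\,(1-A).$$

Since $A$ is independent of $Q_t$, taking expectations and summing proves (a).

(b) By (6),

$$Kn_t\ge K\Pr(H_t\ge1)\ge1-\prod_{s<t,\ t-s\text{ odd}}\big(1-\lambda_sD(s,t)\big).$$

The same bound at $t-1$ covers the remaining $s<t$, because $D(s,t-1)\ge D(s,t)$. Now use $1-xy\le(1-x)+(1-y)$ for $x,y\in[0,1]$.

(c) Condition on playing $Inv$ on round $t-1$, which has probability $1/K$. If the innovated move is good, it stays good with probability $1-q_t$, and then $Q_t\ge1$. If it is bad, the move exploited on round $t$ still changes to a good value with probability $f_t$. By (5), $Kn_t\ge g_t$.

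In the first case the agent also exploits a move with a good record. Lemma 5 therefore gives

$$Ks_t\ge g_{t-1}g_t+(1-g_{t-1})f_t\ge g_t\big(g_{t-1}+(1-g_{t-1})f_t\big)\ge g_t^2.\qquad\square$$

These estimates already give a guarantee with no restriction on change or death.

**Theorem 2.** *For $K\in\{1,2\}$, every $d\in(0,1)$, and every environment $G$,*

$$EPU_G(\mathsf{Alt})\ge\frac{OPT(G)}{20K}.$$

*Proof.* Let $y_t$ refer to any strategy. We have $y_1=0$, and Lemmas 6 and 7 give $y_t\le\min(1,\,4n_t+2n_{t-1})$ for $t\ge2$. Hence

$$\sum_{t\le T}y_t\le\sum_{t\le T}\varphi(n_t),\qquad\text{where }\varphi(x)=\min(1,4x)+\min(1,2x).$$

For $x,g\in[0,1]$ we have $\varphi(x)\le8x(1-g)+2g^2$. It suffices to check the breakpoints $x=0,\frac14,\frac12$, where the differences are $2g^2$, $2(g-\frac12)^2$, and $2(1-g)^2$.

Apply this with $g=g_{t+1}$ for $t\le T-2$, and with $g=0$ for the last two terms. By Lemma 7(a) and (c),

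$$\sum_{t\le T}y_t\le8K\sum_{t\le T-2}r_t+8E[Q_{T-1}+Q_T]+2K\sum_{t\le T}s_t\le10K\sum_{t\le T}s_t.$$

Multiply by $\mu_T$, sum over $T$, and integrate over $\theta$. The result follows from (1), since $\mathsf{Alt}$ succeeds with probability $s_t/2$. □

### The Sharp Constant for Slow Change

The sharp constant needs one more idea. When good moves are abundant, the terms $r_t$ are small, and the agent's successes appear in Lemma 7(a) as a growing stock of good records. We track this stock with an exponential moment.

Assume that the environment is $\gamma$-slow with $\gamma\le1/4$. Fix $\eta\in(0,1/e]$ such that $\delta=1/K-3\eta-2\gamma\ge0$, and define

$$M=\frac{\ln(1/\eta)}{\eta}\ge1,\qquad B_t=-\frac1\eta\ln E\big[e^{-\eta Q_t}\big].$$

**Lemma 8.** *For $t\ge0$, we have $m_t/2\le B_t\le E[Q_t]$ and*

$$B_{t+2}-B_t\ge\alpha_{t+1}-1+g_{t+2}-\eta.$$

*Proof.* The upper bound is Jensen's inequality. The lower bound follows from

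$$E[e^{-\eta Q_t}]\le E[e^{-\eta H_t}]\le\exp\big(-(1-e^{-\eta})m_t\big)\le e^{-\eta m_t/2}.$$

Now condition on the history through round $t$, and let $\Delta=Q_{t+2}-Q_t\in\{-1,0,1\}$. Learning adds a good record with probability $\alpha_{t+1}$. By Lemma 5, exploiting removes one with probability at most $1-g_{t+2}$. Since $e^{-\eta\Delta}\le1-\eta\Delta+\eta^2$, the conditional expectation of $e^{-\eta\Delta}$ is at most

$$\exp\big(-\eta(\alpha_{t+1}-1+g_{t+2})+\eta^2\big).$$

Multiply by $e^{-\eta Q_t}$, take expectations, and take logarithms. □

Call an index $t$ *crowded* if $B_t>M$, and *sparse* otherwise. A sparse index has $m_t\le2M$. A crowded index has $\Pr(Q_t=0)\le e^{-\eta B_t}<\eta$, and therefore

$$r_t\ge1-\alpha_{t+1}-\eta\ge\frac{1-g_{t+1}}K-\eta.\tag{8}$$

Let $\xi_t=\alpha_{t+1}$ if $t$ is sparse, and $\xi_t=0$ otherwise. For $t\ge1$, define

$$F_t=\max\big(0,\ \min(B_{t-1},B_t)-M\big).$$

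Note that $0\le F_t\le E[Q_t]$.

**Lemma 9.** *For $t\ge1$,*

$$r_{t-1}+r_t+F_{t+2}-F_t\ge\delta\beta_t-\xi_{t-1}-\xi_t.$$

*Proof.* If either $t-1$ or $t$ is sparse, then $F_t=0$, so $F_{t+2}-F_t\ge0$.

Suppose both are sparse. Then $r_{t-1}+r_t\ge n_{t-1}+n_t-\xi_{t-1}-\xi_t$, and Lemma 7(b) applies.

Suppose one index, $i$, is sparse and the other, $k$, is crowded. By (8) and (5),

$$r_k\ge\frac1K-\frac{g_{i+1}}K-\gamma-\eta\ge\delta-\xi_i.$$

This suffices because $\beta_t\le1$.

Finally, suppose both are crowded. Choose $i\in\{t-1,t\}$ to minimize $B_{i+2}$, and let $k$ be the other index. Then $F_{t+2}-F_t\ge B_{i+2}-B_i$. By Lemma 8 and the first inequality in (8),

$$r_i+F_{t+2}-F_t\ge g_{i+2}-2\eta.$$

Also $r_k\ge1/K-g_{k+1}-\eta$. Since $|g_{i+2}-g_{k+1}|\le2\gamma$, the sum of these bounds is at least $\delta$. □

**Lemma 10.** *For $T\ge2$,*

$$\sum_{t=0}^{T-2}\xi_t\le6M\Big(\beta_{T-1}+\beta_T+4\gamma\sum_{t\le T}\beta_t\Big).$$

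*Proof.* Let $\bar m_t=\min(m_t,2M+1)$. Slow change gives $m_{t+2}\ge(1-2\gamma)(m_t+\alpha_{t+1})$. Whether $t$ is sparse or crowded,

$$\bar m_t+\xi_t\le\min(m_t+\alpha_{t+1},\,2M+1).$$

Thus $\bar m_{t+2}\ge(1-2\gamma)(\bar m_t+\xi_t)$. Since $\gamma\le1/4$,

$$\xi_t\le\bar m_{t+2}-\bar m_t+4\gamma\,\bar m_{t+2}.$$

Sum this over $t$, and use

$$\bar m_t\le3M\min(1,m_t)\le6M(1-e^{-m_t})\le6M\beta_t.$$

The last step holds because $\alpha_s\le\lambda_s$. □

**Theorem 3.** *Let $K\in\{1,2\}$, let $G$ be $\gamma$-slow, and put $\kappa=\gamma+1/\ln(1/d)$. For every $\eta\in(0,1/e]$,*

$$EPU_G(\mathsf{Alt})\ge\Big(\frac1{4K}-\eta-\frac{13\kappa\ln(1/\eta)}{\eta}\Big)OPT(G).$$

*Proof.* We may assume that the coefficient is positive. Then $\kappa<1/4$ and $\delta-48\kappa M>0$, so the preceding lemmas apply.

For $T\ge2$, sum Lemma 9 over $1\le t\le T-2$. The $F$ terms telescope to at most $E[Q_T]+E[Q_{T-1}]$, so Lemma 7(a) gives

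$$2\sum_{t\le T}s_t\ge\delta\sum_{t\le T-2}\beta_t-2\sum_{t=0}^{T-2}\xi_t.$$

By (7), $\beta_{T-1}\le2\beta_T$. Together with Lemma 10, this yields

$$2\sum_{t\le T}s_t\ge(\delta-48\gamma M)\sum_{t\le T}\beta_t-39M\beta_T.$$

This also holds for $T=1$, since $\beta_1=0$. Multiply by $\mu_T$ and sum over $T$. Using $\mu_T\le w_T/\ln(1/d)$ on the last term, we obtain

$$2\sum_tw_ts_t\ge(\delta-48\kappa M)\sum_tw_t\beta_t.$$

Let $y_t$ refer to any strategy. Lemma 1, inequality (7), and Lemma 6 give

$$w_{t+1}\beta_{t+1}\ge\Big(1-\frac1{\ln(1/d)}\Big)(1-\gamma)\,w_t\beta_t^+\ge(1-\kappa)\,w_ty_t.$$

Consequently,

$$\sum_tw_t\frac{s_t}2\ge\frac14\Big(\frac1K-3\eta-51\kappa M\Big)\sum_tw_ty_t.$$

Integrating over $\theta$ proves the theorem. □

Theorems 1 and 3 together determine the best guarantee for slow change.

**Corollary 1.** *Let $0<d<\gamma\le1$ and $\zeta=\gamma+1/\ln(\gamma/d)$. For $K\in\{1,2\}$, as $\zeta\to0$,*

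$$\Big|\rho_K(\gamma,d)-\frac1{4K}\Big|=O\Big(\sqrt{\zeta\ln(1/\zeta)}\Big).$$

*Proof.* In Theorem 1, take the largest $R$ with $(2R^2+3)\ln R\le1/\zeta$. This is allowed because $1/\zeta\le\ln(\gamma/d)$, and it gives $1/R=O(\sqrt{\zeta\ln(1/\zeta)})$. In Theorem 3, take $\eta=\sqrt{\zeta\ln(1/\zeta)}$ and use $\kappa\le\zeta$. □

## Related Work

The model, the weights in (1), and the question studied here come from Carr et al. (2009). Later work (Carr et al. 2012; Carr 2013) develops more efficient implementations and algorithms for near-best responses and near-equilibria in a specified game. Rendell et al. (2010) report on the tournament, whose entrants had to play without knowing its parameters. Their comparisons come from simulation and do not give worst-case guarantees.

The closest result that we know of is due to Schlag and Zapechelnyuk (2020). They study a searcher who draws alternatives independently from a fixed unknown distribution, keeps them at unchanging values, and stops once. For unbounded alternatives they obtain an optimal performance ratio of $1/4$. Their ratio must hold after every history, however improbable, so their impossibility argument can begin at a history of its choosing. Our ratio is measured only from birth, so Theorem 1 must account for the probability of each history. We use time variation to do this, and do not resolve the corresponding question for a fixed distribution that they leave open. Our positive results must additionally handle values that change unseen.

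Cultaptation is a restless bandit problem. For related problems with known dynamics, Ahmad et al. (2009) give conditions under which myopic play is optimal, and Guha, Munagala, and Shi (2010) give constant-factor approximations. For unknown changing rewards, Besbes, Gur, and Zeevi (2014) and Suk and Kim (2025) bound additive regret in terms of the amount of change. Our guarantees are multiplicative and do not depend on the range of values or on the total amount of change.

Several of our tools have precedents. Drucker (2013) and Feige, Koren, and Tennenholtz (2017) use random intervals at many scales, together with the fact that a bounded average cannot move much at every scale. Lemma 4 adapts that idea to a sequence of different environments. Deriving a bound for randomized strategies from a random instance follows Yao (1977), and Lemma 8 is an exponential drift estimate of the kind studied by Hajek (1982).

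## Conclusion

Knowledge of the distributions cannot be removed from the near-optimality theorem of Carr et al. With unlimited moves and round-dependent observations, it is worth a factor of at most $40$ in every environment. For slow change and sufficiently long lives, its worst-case value tends to exactly $8$, or $4$ without observation. In that limit, no method of estimating the distributions improves on the guarantee of simple alternation.

These results have limitations. The sharp constants are asymptotic, and Theorem 1 says nothing about the tournament's value $d=0.02$. When arbitrarily fast change is allowed, we show only that the best guarantee in the full game lies between $1/40$ and $1/8+o(1)$ as $d\to0$. Finally, our hard environments vary over time and treat $\pi_{Obs}$ as an input, as the model permits. We leave open the best guarantee for stationary environments, and for observations generated by an actual population.
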